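# The price of universality in importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupuis and Wang proposed a "universal" importance sampling scheme that uses almost no information about the quantity being estimated. We determine what universality costs for expectations $Ee^{f(\xi)}$ when $f$ is known only to be Lipschitz.

Suppose that the gradient of $f$ lies in a compact convex set $K$. Suppose also that $\xi$ is standard Gaussian or, more generally, has a smooth semiconcave potential and exponential tilts that satisfy Talagrand's inequality. Let $\Lambda=\inf_\varepsilon\{\varepsilon^2+\log N(K,\varepsilon)\}$, where $N$ is the covering number. One finite mixture of exponential tilts has relative second moment at most $e^{C(1+\Lambda)}$ for all such $f$. Conversely, every algorithm that learns $f$ through adaptive evaluations needs $ce^{c\Lambda}$ of them in the worst case. The constants depend only on the regularity of the noise, and not on the shape of $K$ or the dimension. Thus the universal scheme is minimax optimal among all algorithms, up to a fixed power.

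We also treat $n$ steps of a nondegenerate light-tailed random walk, possibly lattice or Markov modulated, and path functionals that are Lipschitz in the uniform norm. An explicit scheme with polynomial cost per replication has relative second moment at most $\exp(Cn^{1/3})$. No algorithm succeeds on the whole class with fewer than $\exp(cn^{1/3})$ evaluations.

## 1 Introduction and background

Dupuis and Wang [9, 10] showed that efficient importance sampling schemes can be built from subsolutions of an Isaacs equation. In the examples of [10], one solves a large deviation variational problem, selects a few affine subsolutions suited to the target, and combines them by exponential weighting. This requires a detailed description of the target. For a path-dependent functional it also requires an enlarged state space.

Section 4.7 of [10] takes a different route. It uses all the affine subsolutions attached to a level set of the rate function, so that only the decay rate of the target matters. Remark 4.3 there suggests replacing this continuum by finitely many points, and observes that more information about the target should allow better schemes. This raises two questions. How much variance must be paid for a scheme that serves a whole class of targets? And can one do better by first exploring the target, for example by numerical optimization, the cross-entropy method or Markov chain Monte Carlo?

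The purpose of this paper is to answer both questions for Lipschitz functionals, in the worst case and up to constant factors in the exponent. For Gaussian and similarly regular noise, Theorem 2.1 expresses both costs through one geometric quantity. The finite mixture suggested in [10] turns out to be within a fixed power of the best algorithm of any kind, for every norm and in every dimension. For the Markov chain model of [10], Theorem 2.2 gives a single explicit scheme for all functionals of the path with a given Lipschitz constant. Its price is $\exp(\Theta(n^{1/3}))$, and no algorithm improves the exponent $1/3$.

Mixtures of exponential tilts go back to Sadowsky and Bucklew [17]. Universal mixtures were studied in [6], and Chan and Lai [7] obtained sharp results for mixtures over finite-dimensional families. Optimal sampling laws for finitely many given integrands are treated in [4].

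For *linear* $f$, our problem is essentially one of universal coding. There the quantity $\Lambda$ is familiar from Yang and Barron [21] and Mourtada [16]. The main point of Theorem 2.1 is that the far larger class of nonlinear, nonconvex $f$ costs no more. This is related to the theory of Gibbs measures with low gradient complexity [2, 8, 11], which we discuss in Section 2.4.

Several papers count function evaluations for particular classes. Holzmüller and Bach [14] treat smooth functions in fixed dimension, and He and Zhang [13] treat log-smooth densities. Mathé and Novak [15] show that adaptivity can remove the curse of dimension when the density is log-concave. The closest result is [22], which finds the sharp dimension-free order $(1+r)e^{r^2/8}$ for sampling a Gaussian law tilted by an $r$-Lipschitz function. That corresponds to a Euclidean ball $K$ in unrestricted dimension. We know of no published characterization for a general set $K$, or for path functionals.

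The paper is organized as follows. Section 2 states the results. Section 3 proves the general upper bound, and Section 4 proves the lower bound for arbitrary algorithms. Section 5 constructs the scheme for path functionals, and Section 6 gives examples. Three computations are postponed to an appendix.

## 2 Statement of the main results

### 2.1 Basic setup

Let $\xi\in\mathbb R^m$ be the noise that drives one replication, and let $\mu$ be its law. We wish to estimate
$$\mathcal E(f)=Ee^{f(\xi)}.$$
In the usual scaling $f=-nF(X)$, where $X$ is a sample mean or a scaled path.

Given a compact convex set $K\subset\mathbb R^m$, let $h(z)=\max_{\theta\in K}\langle\theta,z\rangle$ and
$$\mathcal F(K)=\{f:\mathbb R^m\to\mathbb R:\ f(y)-f(y')\le h(y-y')\text{ for all }y,y'\}.$$
These are the Lipschitz functions with gradient in $K$. If $K$ is the dual ball of a norm, they are the $1$-Lipschitz functions for that norm.

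A *universal scheme* is a change of measure $\nu$ that does not depend on $f$. Its estimator $Z$ is $e^{f(\xi)}$ times the likelihood ratio. Its *price* is
$$V(\nu)=\sup_{f\in\mathcal F(K)}\frac{E_\nu Z^2}{\mathcal E(f)^2}.$$

We compare universal schemes with arbitrary randomized algorithms that know $\mu$ and $K$. Such an algorithm may evaluate $f$ at adaptively chosen points and compute without limit between evaluations. Let $Q(K)$ be the least number of evaluations with which some algorithm returns, for every $f\in\mathcal F(K)$, a number in $[\mathcal E(f)/2,\,2\mathcal E(f)]$ with probability at least $3/4$. Averaging $\lceil16V(\nu)\rceil$ replications and using Chebyshev's inequality gives
$$Q(K)\le 17\,V(\nu).\tag{2.1}$$

An *$\varepsilon$-net* is a finite set $\mathcal N\subset K$ such that every point of $K$ is within Euclidean distance $\varepsilon$ of $\mathcal N$. Let $N(K,\varepsilon)$ be the smallest size of such a net, and define
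$$\Lambda(K)=\inf_{\varepsilon>0}\{\varepsilon^2+\log N(K,\varepsilon)\}.$$

### 2.2 Universal schemes based on affine subsolutions

Put $G(\theta)=\log Ee^{\langle\theta,\xi\rangle}$ and $\mu_\theta(dy)=e^{\langle\theta,y\rangle-G(\theta)}\mu(dy)$. A net $\mathcal N$ defines the scheme
$$\nu=\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}\mu_\theta,\qquad Z=e^{f(\xi)}\Big[\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}e^{\langle\theta,\xi\rangle-G(\theta)}\Big]^{-1}.\tag{2.2}$$

To see the connection with [10], suppose that $\xi$ consists of $n$ iid increments with log-moment generating function $H$. Suppose also that each $\theta\in\mathcal N$ applies a constant tilt $\alpha_k$. By Bayes' formula, at time $t$ and scaled position $x$ the law $\nu$ uses $\alpha_k$ with probability proportional to
$$e^{-W_k(x,t)/\delta},\qquad W_k(x,t)=-2\langle\alpha_k,x\rangle+2tH(\alpha_k),\qquad \delta=2/n.$$
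This is exponential weighting of affine subsolutions. In (2.2) the tilts may also vary with time.

### 2.3 The main theoretical results

Write $R(\cdot\|\cdot)$ for relative entropy and $\mathcal W_2$ for the quadratic Wasserstein distance.

**Condition 2.1** We have $\mu(dy)=e^{-U(y)}dy$ with $U\in C^2(\mathbb R^m)$, and $G$ is finite everywhere. For some $\kappa\ge1$, $\nabla^2U\le\kappa I$ and
$$\mathcal W_2(\varrho,\mu_\theta)^2\le2\kappa R(\varrho\|\mu_\theta)\quad\text{for all }\theta\in K\text{ and all laws }\varrho.\tag{2.3}$$

The standard Gaussian law satisfies this with $\kappa=1$ [19]. It also holds, with $\kappa$ independent of $n$ and $K$, for $n$ iid increments whose potential has Hessian bounded above and is a bounded perturbation of a uniformly convex function. This follows from the Bakry–Émery, Holley–Stroock and Otto–Villani theorems and tensorization [3]. Such increments need not be log-concave or unimodal.

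**Theorem 2.1** *Assume Condition 2.1, and let $C$ denote constants that depend only on $\kappa$.*

*(a) Let $\varepsilon\ge1$ and let $\mathcal N$ be an $\varepsilon$-net of $K$. For every $f\in\mathcal F(K)$ and $p\ge1$, the estimator (2.2) satisfies*
$$E_\nu\big[(Z/\mathcal E(f))^p\big]\le\exp\{C(p\log|\mathcal N|+p^2\varepsilon^2)\}.$$

*(b) $Q(K)\ge\frac17\exp\{\Lambda(K)/(64\kappa)\}$.*

*Consequently, for a suitable net,*
$$Q(K)/17\ \le\ V(\nu)\ \le\ e^{C(1+\Lambda(K))}\ \le\ (7Q(K))^{C'},$$
*where $C'$ also depends only on $\kappa$.*

The last display follows from (2.1), (a) and (b) by choosing $\varepsilon\ge1$ and a net with $\varepsilon^2+\log|\mathcal N|\le\Lambda(K)+2$.

The second result concerns the model of [10, Section 2.1]. Let $\{Y_j\}$ be a Markov chain with kernel $p(y,dz)$ on a Polish space. Let $\xi_j=g(Y_j)\in\mathbb R^d$ and $X_j=(\xi_1+\dots+\xi_j)/n$. The eigenvalue problem
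$$\int e^{\langle\alpha,g(z)\rangle}r(z;\alpha)\,p(y,dz)=e^{H(\alpha)}r(y;\alpha)\tag{2.4}$$
defines the tilted kernels
$$P(y,dz;\alpha)=e^{\langle\alpha,g(z)\rangle-H(\alpha)}\frac{r(z;\alpha)}{r(y;\alpha)}\,p(y,dz).$$

Fix $\ell>0$. We consider $E\exp\{-nF(X_1,\dots,X_n)\}$ for all $F$ such that
$$|F(x)-F(x')|\le\ell\max_{j\le n}|x_j-x'_j|_1.$$
By summation by parts, the corresponding functions $f=-nF$ of $\xi$ form the class $\mathcal F(K_n)$, where
$$K_n=\Big\{\theta\in(\mathbb R^d)^n:\ \sum_{j=1}^n|\theta_{j+1}-\theta_j|_\infty\le\ell\Big\},\qquad\theta_{n+1}=0.$$

**Condition 2.2** For some $\eta\in(0,1]$, equation (2.4) has a solution for all $\alpha$ in a neighborhood of $[-\ell-2\eta,\ell+2\eta]^d$. There $H$ is $C^2$ with positive definite Hessian, and $\log r(y;\alpha)$ is bounded and Lipschitz in $\alpha$, uniformly in $y$.

This holds with $r\equiv1$ for iid increments that are not confined to a hyperplane and whose moment generating function is finite near $[-\ell,\ell]^d$. It also holds for irreducible finite chains with nonsingular asymptotic covariance.

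**Theorem 2.2** *Assume Condition 2.2. There are positive constants $c,C,n_0$, depending only on the model and $\ell$, such that the following hold for $n\ge n_0$.*

*(a) The scheme of Section 5.1 has price $V\le\exp(Cn^{1/3})$ on $\mathcal F(K_n)$. One replication takes $O(n^d\log n)$ operations, counting a step of a tilted chain or an evaluation of $F$, $H$ or $r$ as one operation.*

*(b) $Q(K_n)\ge\exp(cn^{1/3})$.*

### 2.4 Discussion

For every $\varepsilon$, monotonicity gives
$$\min\{\varepsilon^2,\log N(K,\varepsilon)\}\le\Lambda(K)\le\varepsilon^2+\log N(K,\varepsilon).$$
One therefore finds the order of $\Lambda$ by balancing the two terms.

Let $\pi(dy)=e^{f(y)}\mu(dy)/\mathcal E(f)$ be the zero-variance law. Theorem 2.1(a) bounds its Rényi divergences from one fixed mixture of tilts. The results of [2, 8, 11] concern mean-field approximation, or approximation by mixtures that depend on $f$, and in [11] the complexity is measured by the Gaussian width $w(K)$. Sudakov's inequality gives $\Lambda(K)\le Cw(K)$, and the gap can be large. For $K_n$ the width has order $n^{1/2}$. Our two theorems, applied to normal increments, show that $\Lambda(K_n)$ has order $n^{1/3}$.

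**Remark 2.1** Some regularity of the noise is needed in Theorem 2.1, which is why Theorem 2.2 has a separate proof. Let $\mu$ be uniform on $\{\pm1\}^m$ and let $K$ be the Euclidean unit ball, so that $\Lambda\le1$. Put $t=m^{2/3}/2$, and for $\sigma\in\{\pm1\}^m$ let
$$A_\sigma=\{x\in\{\pm1\}^m:\langle\sigma,x\rangle\ge t\},\qquad f_\sigma=(\sqrt t/2-\operatorname{dist}(\cdot,A_\sigma))^+.$$
Since $-\log\mu(A_\sigma)\sim t^2/(2m)$, we have $\mathcal E(f_\sigma)\to\infty$. However, $f_\sigma(y)>0$ forces $\langle\sigma,\operatorname{sign}y\rangle\ge t/2$. For uniform $\sigma$ this has probability at most $e^{-t^2/(8m)}$. Distinguishing $f_\sigma$ from $0$ therefore takes $\exp(cm^{1/3})$ evaluations.

## 3 Performance of the mixture

In this section $a\lesssim b$ means that $a\le Cb$ with $C$ depending only on $\kappa$.

### 3.1 Preliminary estimates

**Lemma 3.1** *Let $\theta\in K$ and $a,s\in\mathbb R^m$. Let $\varrho$ be a law with $R(\varrho\|\mu_\theta)<\infty$, and let $\varrho^s$ be its translate by $s$. Then*
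$$R(\varrho^s\|\mu_\theta)\le2R(\varrho\|\mu_\theta)+\kappa|s|^2,\tag{3.1}$$
$$|\operatorname{mean}(\varrho)-\nabla G(\theta)|^2\le2\kappa R(\varrho\|\mu_\theta),\tag{3.2}$$
$$\frac{|a|^2}{4\kappa}\le G(\theta+a)-G(\theta)-\langle a,\nabla G(\theta)\rangle\le\frac{\kappa|a|^2}2.\tag{3.3}$$
*In particular, $\nabla G$ is $\kappa$-Lipschitz on $K$.*

*Proof.* Write $\mu_\theta=e^{-U_\theta}dy$, so that $\nabla^2U_\theta\le\kappa I$. Taylor's formula gives
$$1=\int e^{-U_\theta(y-s)}dy\ge\int e^{\langle\nabla U_\theta,s\rangle-\kappa|s|^2/2}\,d\mu_\theta.$$
By the variational formula for relative entropy, $\int\langle\nabla U_\theta,s\rangle\,d\varrho\le R(\varrho\|\mu_\theta)+\kappa|s|^2/2$. Also,
$$R(\varrho^s\|\mu_\theta)-R(\varrho\|\mu_\theta)=\int[U_\theta(y+s)-U_\theta(y)]\,\varrho(dy)\le\int\langle\nabla U_\theta,s\rangle\,d\varrho+\frac{\kappa|s|^2}2.$$
This proves (3.1). Inequality (3.2) follows from (2.3).

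The middle term of (3.3) equals
$$\sup_\varrho\{\langle a,\operatorname{mean}(\varrho)-\nabla G(\theta)\rangle-R(\varrho\|\mu_\theta)\}.$$
The upper bound follows from (3.2). For the lower bound, take $\varrho=\mu_\theta^s$ with $s=a/(2\kappa)$ and use (3.1). ∎

We also use the duality theorem of Artstein, Milman and Szarek [1]. It gives a universal constant $a_0$ with the following property, in every dimension. If a symmetric convex body $L$ is covered by $M$ Euclidean unit balls, then the unit ball is covered by at most $M^{a_0}$ translates of $a_0L^\circ$, where $L^\circ$ is the polar body.

Define the seminorm $\|z\|=\max_{\theta,\theta'\in K}\langle\theta-\theta',z\rangle$.

**Lemma 3.2** *If $\mathcal N$ is an $\varepsilon$-net of $K$, then the Euclidean unit ball can be partitioned into at most $|\mathcal N|^{2a_0}$ Borel cells of $\|\cdot\|$-diameter at most $4a_0\varepsilon$.*

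*Proof.* The set $L=(K-K)/(2\varepsilon)$ is covered by $|\mathcal N|^2$ unit balls, and $L^\circ=\{\|z\|\le2\varepsilon\}$. Apply the duality theorem in the span of $L$. Components orthogonal to this span do not affect $\|\cdot\|$. ∎

### 3.2 The basic inequality

Fix $f$, $\varepsilon\ge1$ and $\mathcal N$, and let $\pi$ be the zero-variance law. We show that a law which is far from $\nu$ is almost as far from $\pi$.

**Proposition 3.3** *For every law $\varrho$ with bounded density and bounded support there is $D\ge0$ such that*
$$R(\varrho\|\nu)\le D+\log|\mathcal N|,\qquad R(\varrho\|\pi)\ge D-C\big(\varepsilon^2+\log|\mathcal N|+\varepsilon\sqrt D\big).$$

The idea is to transport pieces of $\varrho$ onto tilts of $\mu$. This saves relative entropy $D$, but it may change $f$ a great deal. Lemma 3.2 describes, with little entropy, the part of the displacement that affects $f$. That part can then be undone by translations at small cost.

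*Proof.* **Step 1: choosing a tilt.** Let $X$ have law $\varrho$. Let $\Theta$ maximize $\langle\theta,X\rangle-G(\theta)$ over $\mathcal N$, with ties broken in a fixed order. Put
$$S=E[\langle\Theta,X\rangle-G(\Theta)],\qquad D=E\,R(\operatorname{law}(X|\Theta)\,\|\,\mu_\Theta).$$
Since $\Theta$ is a function of $X$,
$$D=R(\varrho\|\mu)-S+\operatorname{Ent}(\Theta),\tag{3.4}$$
where $\operatorname{Ent}$ is Shannon entropy. Since $\nu\ge\mu_\theta/|\mathcal N|$ for each $\theta\in\mathcal N$,
$$R(\varrho\|\nu)\le R(\varrho\|\mu)-S+\log|\mathcal N|\le D+\log|\mathcal N|.$$
This is the first assertion. From now on write $B=\varepsilon^2+\log|\mathcal N|+\varepsilon\sqrt D$.

**Step 2: transport.** Apply (2.3) conditionally on $\Theta$. This gives a random vector $T$ with $\operatorname{law}(T|\Theta)=\mu_\Theta$ such that $\Delta=T-X$ satisfies $E|\Delta|^2\le2\kappa D$.

Let $k=\max\{1,\lceil|\Delta|\rceil\}$. Let $J$ record $\Theta$, $k$, and the cell of Lemma 3.2 that contains $\Delta/k$. A bar will denote conditional expectation given $J$.

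Comparison with the weights $2^{-k}$ gives $\operatorname{Ent}(k)\le Ek\le1+\sqrt{2\kappa D}$. Hence $\operatorname{Ent}(J|\Theta)\lesssim B$. Given $J$, the vector $\Delta$ lies in a set of $\|\cdot\|$-diameter at most $4a_0\varepsilon k$, so
$$E\|\Delta-\bar\Delta\|\le4a_0\varepsilon\,Ek\lesssim B.\tag{3.5}$$

The density of $\operatorname{law}(T|J=j)$ with respect to $\mu_\Theta$ is at most $1/P(J=j|\Theta)$. Together with (3.2), this gives
$$E\,R(\operatorname{law}(T|J)\|\mu_\Theta)\le\operatorname{Ent}(J|\Theta)\lesssim B,\qquad E|\bar T-\nabla G(\Theta)|^2\lesssim B.\tag{3.6}$$
Since $\bar X=\bar T-\bar\Delta$, it follows that
$$\varepsilon E|\bar X-\nabla G(\Theta)|\lesssim\varepsilon\sqrt B+\varepsilon\sqrt D\lesssim B.\tag{3.7}$$

**Step 3: the best tilt in $K$.** Let $\theta^*$ maximize $\varphi(\theta)=\langle\theta,\bar X\rangle-G(\theta)$ over $K$, and put $u=\bar X-\nabla G(\theta^*)$. The first order condition says that
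$$h(u)=\langle\theta^*,u\rangle.\tag{3.8}$$

The inequalities that define $\Theta$ are affine in $X$, and $\Theta$ is a function of $J$. Taking conditional expectations shows that $\Theta$ maximizes $\varphi$ over $\mathcal N$. Choose $\theta'\in\mathcal N$ within $\varepsilon$ of $\theta^*$. By (3.3),
$$\langle\theta^*-\Theta,u\rangle+\frac{|\theta^*-\Theta|^2}{4\kappa}\le\varphi(\theta^*)-\varphi(\Theta)\le\varphi(\theta^*)-\varphi(\theta')\le\varepsilon|u|+\frac{\kappa\varepsilon^2}2.$$

The first term on the left is nonnegative by (3.8). On the right, use
$$|u|\le|\bar X-\nabla G(\Theta)|+\kappa|\theta^*-\Theta|,\qquad \varepsilon\kappa|\theta^*-\Theta|\le\frac{|\theta^*-\Theta|^2}{8\kappa}+2\kappa^3\varepsilon^2.$$
With (3.7), we obtain
$$E\langle\theta^*-\Theta,u\rangle\lesssim B,\qquad E|\theta^*-\Theta|^2\lesssim B.\tag{3.9}$$

**Step 4: a trial law.** Define
$$X'=X+(\Delta-\bar\Delta)-u=T+s,\qquad s=\nabla G(\theta^*)-\bar T.$$
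The vector $s$ is a function of $J$, and $E|s|^2\lesssim B$ by (3.6) and (3.9). Hence (3.1) and (3.6) give $E\,R(\operatorname{law}(X'|J)\|\mu_\Theta)\lesssim B$. Since $E[X'|J]=\bar X-u$, convexity of relative entropy yields
$$R(\operatorname{law}(X')\|\mu)\le E\,R(\operatorname{law}(X'|J)\|\mu)\le S-E\langle\Theta,u\rangle+CB.\tag{3.10}$$

Because $f\in\mathcal F(K)$, for all $x$ and $z$ we have
$$f(x+z-u)\ge f(x)+\langle\Theta,z\rangle-\|z\|-h(u).$$
Take $x=X$ and $z=\Delta-\bar\Delta$, which has mean zero given $J$. By (3.5) and (3.8),
$$Ef(X')\ge Ef(X)-E\langle\theta^*,u\rangle-CB.\tag{3.11}$$

The variational formula and (3.9)–(3.11) now give
$$\log\mathcal E(f)\ge Ef(X')-R(\operatorname{law}(X')\|\mu)\ge Ef(X)-S-CB.$$
Finally, by (3.4),
$$R(\varrho\|\pi)=R(\varrho\|\mu)-Ef(X)+\log\mathcal E(f)\ge D-\operatorname{Ent}(\Theta)-CB.$$
Since $\operatorname{Ent}(\Theta)\le\log|\mathcal N|\le B$, the proof is complete. ∎

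*Proof of Theorem 2.1(a).* We have $Z/\mathcal E(f)=d\pi/d\nu$. For a ball $O$, let $\varrho$ be the law proportional to $1_O(d\pi/d\nu)^p\,d\nu$. Proposition 3.3 gives
$$\begin{aligned}\log\int_O\Big(\frac{d\pi}{d\nu}\Big)^pd\nu&=(p-1)R(\varrho\|\nu)-pR(\varrho\|\pi)\\&\le-D+Cp\varepsilon\sqrt D+Cp(\varepsilon^2+\log|\mathcal N|).\end{aligned}$$
Maximize over $D\ge0$ and let $O$ increase to $\mathbb R^m$. ∎

## 4 A lower bound for all algorithms

We use the standard device of hiding a perturbation [13, 14, 15]. The background is obtained by exponential weighting of the perturbations themselves. No regularity of $\mu$ is needed.

**Lemma 4.1** *Let $\theta_1,\dots,\theta_M\in K$ have $G(\theta_i)<\infty$, and put*
$$\beta=\frac1{M^2}\sum_{i,j}\exp\Big\{G\Big(\frac{\theta_i+\theta_j}2\Big)-\frac{G(\theta_i)+G(\theta_j)}2\Big\}.$$
*Then $Q(K)\ge1/(2\sqrt{5\beta})$.*

*Proof.* Let $f_i(y)=\langle\theta_i,y\rangle-G(\theta_i)$ and
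$$f_0=2\log\Big(\frac1M\sum_ie^{f_i/2}\Big)-\log(5\beta).$$
The functions $f_0$ and $f_0\vee f_i$ belong to $\mathcal F(K)$. They satisfy $\mathcal E(f_0)=1/5$ and $1\le\mathcal E(f_0\vee f_i)\le6/5$. Hence no output is correct for both $f_0$ and $f_0\vee f_i$.

Run a successful algorithm on these two inputs with the same random numbers. The outputs differ with probability at least $1/2$. They can differ only if the run on $f_0$ queries a point where $f_i\ge f_0$.

At any point, Markov's inequality shows that $f_i\ge f_0$ for at most a fraction $\sqrt{5\beta}$ of the indices $i$. Averaging over $i$ gives $1/2\le Q(K)\sqrt{5\beta}$. ∎

*Proof of Theorem 2.1(b).* We may assume $\Lambda>0$. Take $\varepsilon^2=\Lambda/2$, so that $\log N(K,\varepsilon)\ge\Lambda/2$. A maximal $\varepsilon$-separated subset of $K$ is an $\varepsilon$-net, and so has $M\ge e^{\Lambda/2}$ points.

Apply (3.3) at the midpoint of two of these points. Each term of $\beta$ with $i\ne j$ is then at most $e^{-\varepsilon^2/(16\kappa)}$. Thus $\beta\le2e^{-\Lambda/(32\kappa)}$, and Lemma 4.1 gives the claim. ∎

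**Remark 4.1** The proof still applies if a query reveals the germ of $f$ at the point, including all derivatives. Moreover, all the expectations used lie in $[1/5,6/5]$. Knowing the exponential decay rate in advance, as in [10, Section 4.7], therefore does not remove the lower bound.

## 5 A universal scheme for path-dependent functionals

In this section constants depend only on the model and $\ell$. For the upper bound we may take $n$ to be a power of two, since otherwise we can simulate up to the next power of two and let $f$ ignore the extra steps.

### 5.1 The algorithm

Put $\tau=\eta/8$, and define the grids
$$\mathcal G_L=[-\ell,\ell]^d\cap\tau L^{-1/2}\mathbb Z^d.$$
Each replication first grows a random tree of labelled dyadic intervals.

1. Give the root $\{1,\dots,n\}$ a uniformly distributed label in $\mathcal G_n$.
2. An interval of length $L\ge2$ with label $\alpha$ is split into halves with probability $1/2$. Otherwise it is a leaf. Singletons are always leaves.
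3. After a split, each half independently receives a label $\alpha'\in\mathcal G_{L/2}$, with probability $k_L(\alpha,\alpha')$ proportional to $(1+\sqrt L\,|\alpha'-\alpha|_\infty)^{-d-1}$.

Let $w(\mathsf t)$ be the probability of the labelled tree $\mathsf t$. Let $\alpha^{\mathsf t}_j$ be the label of the leaf that contains $j$. For a deterministic sequence $\theta$, write $P^\theta$ for the law of the chain whose $j$th step uses $P(\cdot,\cdot\,;\theta_j)$.

Simulate the chain under $P^{\alpha^{\mathsf t}}$ and return
$$Z=\frac{e^{f(\xi)}}q,\qquad q=\sum_{\mathsf t}w(\mathsf t)\frac{dP^{\alpha^{\mathsf t}}}{dP}.$$

The sum is computed by a recursion of the kind used in tree weighting [20]. For $I=\{a+1,\dots,a+L\}$ and $\alpha\in\mathcal G_L$, put
$$\lambda_I(\alpha)=\exp\Big\{\Big\langle\alpha,\sum_{j\in I}\xi_j\Big\rangle-LH(\alpha)\Big\}\frac{r(Y_{a+L};\alpha)}{r(Y_a;\alpha)}.$$
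Set $q_I=\lambda_I$ if $L=1$. Otherwise set
$$q_I(\alpha)=\frac12\lambda_I(\alpha)+\frac12\prod_{I'}\sum_{\alpha'}k_L(\alpha,\alpha')\,q_{I'}(\alpha'),$$
where $I'$ runs over the two halves of $I$. Then $q$ is the average of $q_{\{1,\dots,n\}}$ over $\mathcal G_n$. The work is $O(\sum_L(n/L)L^d)=O(n^d\log n)$.

### 5.2 Analysis of the second moment

For a sequence $\theta_1,\dots,\theta_k$ in the cube of Condition 2.2, define
$$v(\theta)=\sum_{j<k}|\theta_{j+1}-\theta_j|_\infty,\qquad\psi(\theta)=\sum_{j\le k}[\langle\theta_j,\xi_j\rangle-H(\theta_j)],$$
$$M(\theta)=\max_{j\le k}\Big|\sum_{i\le j}(\xi_i-\nabla H(\theta_i))\Big|_1.$$
Regrouping the eigenfunction ratios in the likelihood ratio shows that, for every initial state,
$$\Big|\log\frac{dP^\theta}{dP}-\psi(\theta)\Big|\le C(1+v(\theta)).\tag{5.1}$$

The following three lemmas are proved in the appendix.

**Lemma 5.1** *If $\theta_1,\dots,\theta_k\in[-\ell-\eta,\ell+\eta]^d$ and $v(\theta)\le\ell$, then for every initial state and $t\ge0$,*
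$$P^\theta\{M(\theta)\ge t\sqrt k\}\le Ce^{-\eta t}.$$

**Lemma 5.2** *For large $n$ and every $\theta\in K_n$,*
$$P^\theta\{M(\theta)\le Cn^{1/3}\}\ge e^{-Cn^{1/3}}.$$

**Lemma 5.3** *For every $\theta\in K_n$ there is a labelled tree $\mathsf t$ with at most $Cn^{1/3}$ nodes and $w(\mathsf t)\ge e^{-Cn^{1/3}}$, such that each leaf $I$ and its label $\alpha_I$ satisfy*
$$v(\theta|_I)\le\tau|I|^{-1/2},\qquad|\theta_{\max I}-\alpha_I|_\infty\le\tau|I|^{-1/2}.$$

*Proof of Theorem 2.2(a).* Let $\Phi=\max_{\theta\in K_n}\psi(\theta)$, a function of $\xi$. This is the maximized log-likelihood of universal coding [18]. It plays the role of the envelope of affine subsolutions in [10, Section 4.7].

We first show that $\Phi$ dominates the whole class. For every $f\in\mathcal F(K_n)$ and every $y\in(\mathbb R^d)^n$,
$$f(y)-\log\mathcal E(f)\le\Phi(y)+Cn^{1/3}.\tag{5.2}$$
Fix $y$, let $\theta$ attain $\Phi(y)$, and put $z_j=\nabla H(\theta_j)$. The first order condition gives $h(y-z)=\langle\theta,y-z\rangle$, so
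$$f(y)\le f(z)+\langle\theta,y-z\rangle.$$
On the event of Lemma 5.2, both $|f(\xi)-f(z)|$ and $|\langle\theta,\xi-z\rangle|$ are at most $\ell Cn^{1/3}$. Changing measure from $P$ to $P^\theta$ and using (5.1), we get
$$\log\mathcal E(f)\ge f(z)-\langle\theta,z\rangle+\sum_jH(\theta_j)-Cn^{1/3}.$$
Subtracting the last two displays proves (5.2).

The second moment of $Z$ is $E[e^{2f}/q]$. By (5.2) it remains to prove that
$$E[e^{2\Phi}/q]\le e^{Cn^{1/3}}.\tag{5.3}$$

Let $\mathcal T$ be the set of trees supplied by Lemma 5.3. Each has weight at least $e^{-Cn^{1/3}}$, so $|\mathcal T|\le e^{Cn^{1/3}}$. For a leaf $I$, let
$$M_I=\max_{j\in I}\Big|\sum_{i\in I,\,i\le j}(\xi_i-\nabla H(\alpha_I))\Big|_1.$$
Suppose that $\theta$ attains $\Phi(\xi)$ and that $\mathsf t$ is its tree. Convexity of $H$ and summation by parts on each leaf give
$$\Phi-\psi(\alpha^{\mathsf t})\le\sum_j\langle\theta_j-\alpha^{\mathsf t}_j,\ \xi_j-\nabla H(\alpha_j^{\mathsf t})\rangle\le\sum_I\frac{2\tau M_I}{\sqrt{|I|}}.$$

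Now use $q\ge w(\mathsf t)\,dP^{\alpha^{\mathsf t}}/dP$, together with (5.1) and $v(\alpha^{\mathsf t})\le Cn^{1/3}$. Summing over the possible trees,
$$E[e^{2\Phi}/q]\le e^{Cn^{1/3}}\sum_{\mathsf t\in\mathcal T}E^{\alpha^{\mathsf t}}\exp\Big\{\sum_I\frac{\eta M_I}{2\sqrt{|I|}}\Big\}.$$
By Lemma 5.1 and the Markov property, each leaf contributes at most a constant factor. There are at most $Cn^{1/3}$ leaves, so (5.3) follows. ∎

*Proof of Theorem 2.2(b).* Here $n$ is arbitrary. Take $k=\lfloor n^{1/3}\rfloor$ consecutive blocks of length $k^2$. For $\sigma\in\{\pm1\}^k$, let $\theta^\sigma$ equal $\sigma_i\ell e_1/(2k)$ on block $i$, and $0$ after the last block. Then $\theta^\sigma\in K_n$.

By (5.1), $G(\theta)=\sum_jH(\theta_j)+O(1)$ uniformly on $K_n$. By uniform convexity of $H$, each block on which $\sigma$ and $\sigma'$ differ contributes at most $-c$ to the exponent in Lemma 4.1. Hence
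$$\beta\le C\Big(\frac{1+e^{-c}}2\Big)^k,$$
and Lemma 4.1 completes the proof. ∎

## 6 Examples

### 6.1 Example: Sample means in growing dimension

Let $X_n$ be the mean of $n$ iid $N(0,I_d)$ vectors, as in [10, Section 4.7]. Let $F$ range over the $\ell$-Lipschitz functions on Euclidean $\mathbb R^d$. With $\xi=\sqrt nX_n$, the set $K$ is a ball of radius $r=\ell\sqrt n$.

We have $(r/\varepsilon)^d\le N(K,\varepsilon)\le(1+2r/\varepsilon)^d$ and $N(K,r)=1$. It follows that, up to absolute constants,
$$\Lambda(K)\asymp d\log(1+n\ell^2/d).$$
Thus, for fixed $\ell$, a universal scheme with price $e^{o(n)}$ exists exactly when $d=o(n)$. When $d$ is at least proportional to $n$, every algorithm needs exponentially many evaluations for some $F$.

### 6.2 Example: Path-dependent events

**Corollary 6.1** *Suppose that Condition 2.2 holds for every $\ell$. Suppose also that the linearly interpolated paths $X^n$ satisfy a large deviation principle in $C([0,1];\mathbb R^d)$ with good rate function $I$. Then there is a sequence $\ell_n\to\infty$ for which the scheme of Section 5.1 is asymptotically optimal for every Borel set $A$ with $\inf_{A^\circ}I=\inf_{\bar A}I=\gamma<\infty$.*

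*Proof.* Let $\ell_n$ grow so slowly that the price is eventually at most $\exp(n^{2/3})$. We have $1_A\le e^{-n\ell_n\operatorname{dist}(\cdot,A)}$. Hence, for any fixed $\ell$ and all large $n$, the second moment is at most
$$e^{n^{2/3}}\big(Ee^{-n\ell\operatorname{dist}(X^n,A)}\big)^2.$$
By Varadhan's lemma, its decay rate is at least $2\inf\{I+\ell\operatorname{dist}(\cdot,A)\}$. Since $I$ is good, this tends to $2\gamma$ as $\ell\to\infty$. ∎

The scheme uses neither $A$ nor $\gamma$, and it needs no enlarged state space.

### 6.3 Summary

Under Condition 2.1, a finite mixture of exponential tilts is minimax optimal up to a fixed power, on every class $\mathcal F(K)$ and among all algorithms. Under Condition 2.2, the same holds for uniformly Lipschitz path functionals, and the cost is $\exp(\Theta(n^{1/3}))$.

We have not matched the constants in the exponents. For a general $K$ we have not addressed the cost of finding a net. The statements concern the worst case over a class, and a subsolution designed for one explicitly known functional can do much better.

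## 7 Appendix. Computations for the Markov chain model

*Proof of Lemma 5.1.* For $\sigma\in\{\pm1\}^d$, let $a=\eta\sigma/\sqrt k$. The likelihood ratio of $P^{\theta+a}$ to $P^\theta$ up to time $j$ is a nonnegative $P^\theta$-martingale with mean one. By (5.1) and Taylor's formula, its logarithm is at least
$$\Big\langle a,\sum_{i\le j}(\xi_i-\nabla H(\theta_i))\Big\rangle-C,\qquad j\le k.$$
Apply Doob's inequality and sum over $\sigma$. ∎

*Proof of Lemma 5.2.* Divide time into blocks whose common length $b$ is the power of two in $[n^{2/3},2n^{2/3})$. Fix $t$ so that the bound in Lemma 5.1 is at most $1/2$. Put $e_j=\sum_{i\le j}(\xi_i-\nabla H(\theta_i))$.

Condition on the past at the start of a block $I$, and suppose that the current value $e$ satisfies $|e|_1\le t\sqrt b$. The function
$$a\mapsto\frac1b\sum_{j\in I}[H(\theta_j+a)-\langle a,\nabla H(\theta_j)\rangle]+\frac{\langle a,e\rangle}b$$
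is uniformly convex on $\{|a|_\infty\le\eta\}$, and its gradient at $0$ is $e/b$. Its minimizer therefore satisfies $|a|\le C/\sqrt b$. For large $n$ the minimizer is interior, and so
$$\sum_{j\in I}[\nabla H(\theta_j+a)-\nabla H(\theta_j)]=-e.$$

Use the tilts $\theta_j+a$ on $I$. By Lemma 5.1, with probability at least $1/2$ all partial sums of $\xi_j-\nabla H(\theta_j+a)$ in the block have norm at most $t\sqrt b$. On this event $|e_j|_1\le C\sqrt b$ throughout the block, and $|e_j|_1\le t\sqrt b$ at its end.

On the same event, (5.1) and convexity of $H$ bound the log-likelihood ratio of $P^{\theta+a}$ to $P^\theta$ over the block by
$$\Big\langle a,\sum_{j\in I}(\xi_j-\nabla H(\theta_j))\Big\rangle+C\le C'.$$
The event therefore has conditional $P^\theta$-probability at least $e^{-C'}/2$. Iterate over the $n/b\le n^{1/3}$ blocks. ∎

*Proof of Lemma 5.3.* We use adaptive bisection in the manner of Birman and Solomjak [5]; see also [12]. Write $v_I=v(\theta|_I)$. Starting from the root, split $I$ exactly when $v_I>\tau|I|^{-1/2}$. Singletons are never split, since for them $v_I=0$. Label each node $I$ by rounding the coordinates of $\theta_{\max I}$ toward zero onto $\mathcal G_{|I|}$. The two inequalities for leaves then hold.

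If $I$ has length $L$ and is split, then each half $I'$ satisfies
$$\sqrt L\,|\alpha_{I'}-\alpha_I|_\infty\le\sqrt L\,v_I+(1+\sqrt2)\tau\le4\sqrt L\,v_I.$$
The normalizing sums of the kernels $k_L$ are bounded uniformly in $L$ and $\alpha$. Define
$$\Sigma=\sum_{I\text{ split}}\log\big(1+\sqrt{|I|}\,v_I/\tau\big).$$
Each term is at least $\log2$. Hence the tree has at most $1+C\Sigma$ nodes, and $-\log w(\mathsf t)\le C(1+\log n+\Sigma)$.

There are $n/L$ dyadic intervals of length $L$, and their variations $v_I$ sum to at most $\ell$. By Jensen's inequality,
$$\Sigma\le\sum_{L\text{ dyadic}}\frac nL\log\Big(1+\frac{\ell L^{3/2}}{\tau n}\Big).$$
For $L\le n^{2/3}$ the summand is at most $\ell\sqrt L/\tau$, and these terms sum to at most $Cn^{1/3}$. For $L=sn^{2/3}$ with $s>1$, the summand is at most $Cn^{1/3}(1+\log s)/s$. Since $s$ doubles from one term to the next, these terms also sum to at most $Cn^{1/3}$. Thus $\Sigma\le Cn^{1/3}$. ∎
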